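# CONVEX TOPRANKING: THE PRICE OF ONE SCORE PER ELEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topranking asks for the best of $m$ elements when each training task reveals only the winner of a uniformly random subset of size $n$. Pelckmans and Suykens proposed to fit one score per element by convex programming. This paper determines how far that approach can be taken when preferences are noisy. We consider all convex losses of the $n$ displayed scores that are bounded below, symmetric in the losers, and monotone in a mild sense. The expected loss is minimized over unrestricted score functions. The best worst-case ratio between the resulting risk and the Bayes risk is $\Theta(\log m/\log n)$, and for pairs it is $\ln m+O(1)$. The lower bounds come from explicit populations that defeat all such losses at once. The upper bound comes from a new loss. The original hinge loss, in contrast, has ratio $\Omega(m/n)$.

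*Index Terms*: Ranking, Convex Surrogates, Calibration, Lower Bounds.

## 1. INTRODUCTION

A learner that observes choices from small menus usually summarizes them by one score per element, fitted by minimizing a convex loss. Pelckmans and Suykens [1] proposed such a machine for predicting the best element of the whole set, with a soft margin version for noisy data. Suppose that one element is the favourite in all but a fraction $\eta$ of the tasks. We ask how small $\eta$ must be for a convex machine to find it, given unlimited data and the best possible choice of loss.

The model is as follows. A **task** consists of a context $X$ and a ranking $\pi$ of $m$ elements, drawn from an arbitrary joint distribution. An independent uniform subset $S$ of size $n$ is displayed, where $2\le n\le m$. The learner observes $X$, $S$, and the winner $r$, which is the first element of $S$ under $\pi$. A score function $f(X)\in\mathbb R^m$ predicts the element with the highest score, with ties broken by a fixed rule. Its risk $R(f)$ is the probability that this element is not first in $\pi$. The Bayes risk is $R^*=\inf_f R(f)$.

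A loss $\ell:\mathbb R^n\to\mathbb R$ is written $\ell(x;y_1,\dots,y_{n-1})$, with the score of the winner first. We call it **admissible** if it is convex, bounded below, symmetric in the $y_i$, and if for all $y\in\mathbb R$ and $z\in\mathbb R^{n-2}$,

$$x\mapsto \ell(y;x,z)-\ell(x;y,z)\quad\text{is nondecreasing.}\tag{1}$$

Thus raising the score of an element never makes its victory more expensive relative to the victory of a rival. Condition (1) holds whenever $\ell$ is nonincreasing in the winner's score and nondecreasing in the others. This covers the hinge loss of [1] and the softmax and exponential losses. It also holds for the squared loss $(x-1)^2+\sum_i y_i^2$.

For a distribution $P$ on rankings and $u\in\mathbb R^m$, put

$$L_P(u)=\sum_{|S|=n}E_{\pi\sim P}\,\ell(u_r;u_{S\setminus r}),\qquad \mathcal L(f)=E\,L_{P_X}(f(X)),$$

where $P_X$ is the law of $\pi$ given $X$. Up to a constant factor, $\mathcal L$ is the expected training loss. Let $\mathcal L^*$ be its infimum over all measurable $f$.

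The **factor** $C(\ell)$ is the infimum of the numbers $C$ such that, for every task distribution, $\mathcal L(f_j)\to\mathcal L^*$ implies $\limsup_j R(f_j)\le CR^*$. Let $C(m,n)$ be the infimum of $C(\ell)$ over admissible losses. With $H_j=1+\frac12+\dots+\frac1j$, we prove

$$\frac{\ln m}{64\ln n}-2\ \le\ C(m,n)\ \le\ \frac{H_{m-1}}{H_{n-1}}+2,\qquad \ln m-4\ \le\ C(m,2)\ \le\ \ln m+3.\tag{2}$$

Since $C(m,n)\ge1$, this gives $C(m,n)=\Theta(\log m/\log n)$ uniformly in $2\le n\le m$.

The question touches on several lines of earlier work.

1. **The Topranking Reduction.** Lemma 1 of [1] bounds $R(f)$ by a logarithmic multiple of the error on subsets. That multiple is too small: a score which only interchanges the two best elements has risk $1$ and subset error $n(n-1)/(m(m-1))$. We do not use that lemma. Theorem 1 gives a logarithmic reduction through a convex loss instead.

2. **Multiclass Classification.** For $n=m$ there are consistent convex losses, which have factor $1$ [2]. By (2), admissible losses can keep the factor bounded exactly when $n\ge m^{\Omega(1)}$.

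3. **Inconsistency in Ranking.** The closest negative results are those of Duchi, Mackey and Jordan [3], Calauzènes, Usunier and Gallinari [4], and Cheng and Duchi [5]. They rule out exact consistency of convex score-based losses for several ranking risks. Struminsky et al. [6] quantify the inconsistency of quadratic surrogates. Here only the top element matters, and we determine the order of the best approximation over a whole class of losses.

4. **Reward Learning.** Ge et al. [7] show that convex losses of score differences violate voting axioms in linear models. The logistic loss on pairs reproduces the Borda count [8], whose factor is linear in $m$. To our knowledge, no convex pairwise loss with one score per element was known to have a sublinear factor.

5. **Elimination Rules.** Our loss imitates the repeated Borda elimination of Nanson and Baldwin [9, 10], except that earlier defeats are never forgotten. Our hard populations extend the classical example in which the Borda count misses a majority winner.

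The growth in (2) is not caused by missing information. An element that is first with probability above $1/2$ wins a majority on every subset containing it, and no other element does. The winner probabilities therefore suffice for a risk of at most $2R^*$.

We write $[j]=\{1,\dots,j\}$. Section 2 constructs the loss, Section 3 proves the lower bounds, and Section 4 compares with the machine of [1].

## 2. AN ELIMINATION MACHINE FOR TOPRANKING

The idea is easiest to see for pairs. Each element has a budget of one and pays for its defeats. The price of a defeat is set by the worse of the two elements involved, and on average it is at most about $1/j$ when that element has rank $j$. A favourite which loses a fraction $\eta$ of its comparisons then pays at most about $\eta\ln m$. The construction produces such prices as the gradient of a convex function.

Fix $\xi\in(0,\frac12)$, and set $\delta=4^{-m}\xi^n$ and $\beta=\ln(1+\xi)/\ln(n/\delta)$. Define a concave function $\psi$ and a convex function $\chi$ on $\mathbb R$ by $\psi(0)=\chi(0)=0$ and

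$$\psi'(z)=\max\{\delta,\ \max(1,z)^{-\beta}\},\qquad \chi'(v)=\min(v,1).$$

The derivative $\psi'$ takes values in $[\delta,1]$ and varies slowly:

$$\psi'(z')\le\psi'(z)\le(1+\xi)\psi'(z')\qquad\text{if }0<z\le z'\le nz/\delta.\tag{3}$$

Write $v_b=-u_b$. Given an observation $(S,r)$, put $e_r=\delta$ and $e_b=1$ for $b\ne r$. With $\nu_j=\binom{m-j}{n-j}$, the loss is

$$\ell(u_r;u_{S\setminus r})=\sum_{b\in S}\frac{\chi(v_b)}{\nu_1}-\sum_{K\subseteq S,\ |K|\ge2}\frac{\xi^{-|K|}}{\nu_{|K|}}\,\psi\Big(\sum_{b\in K}e_bv_b\Big).\tag{4}$$

It is convex and symmetric in the losers. It satisfies (1) because $e_b\psi'$ is at most $\delta$ when $b$ wins and at least $\delta$ when $b$ loses. Moreover, $\psi(z)-\delta z$ is bounded above and $2^{n-1}\xi^{-n}\delta<1/\nu_1$, so the loss tends to infinity as $\|u_S\|\to\infty$. Hence it is admissible.

**Theorem 1 (A logarithmic reduction)** *Let $C=H_{m-1}/H_{n-1}+2$. There are $\xi>0$ and $\Gamma<\infty$, depending only on $m$ and $n$, for which the loss (4) has the following properties.*

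*(i) If $P$ ranks $a$ first with probability at least $1-1/C$, then every minimizer of $L_P$ gives $a$ the strictly highest score.*

*(ii) For every task distribution and every measurable $f$,*

$$R(f)\le C\,R^*+\Gamma\,(\mathcal L(f)-\mathcal L^*).$$

*Proof:* Throughout, $2\le|K|\le n$. Let $E_K$ denote expectation over $\pi\sim P$ and a uniform $S\supseteq K$, and put $z_K=\sum_{b\in K}e_bv_b$. At a minimizer, every element $b$ satisfies

$$\sum_{K\ni b}\xi^{-|K|}E_K[e_b\psi'(z_K)]=\chi'(v_b)\le1.\tag{5}$$

The left side is positive, so $v_b>0$. Suppose that (i) fails. We may then number the elements so that $v_1\le\dots\le v_m$ and $a\ge2$. Define the prices

$$c_K=\xi^{-|K|}\psi'(n\,v_{\max K}).$$

Since $\delta v_{\max K}\le z_K\le nv_{\max K}$, inequality (3) gives

$$c_K\le\xi^{-|K|}\psi'(z_K)\le(1+\xi)c_K.$$

In each observation at most one $e_b$ differs from $1$. Adding (5) for $b=1,2$ therefore yields

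$$\sum_{K\supseteq\{1,2\}}c_K\le2.\tag{6}$$

Adding (5) for all $b$, with the nonincreasing weights $1,1,\frac12,\dots,\frac1{m-1}$, yields in the same way

$$\sum_Kc_K\sum_{b\in K\setminus\{\min K\}}\frac1{b-1}\le1+H_{m-1}.\tag{7}$$

We next bound $\sum_{K\ni1}c_K$. Let $\Sigma_1$ be the contribution of the sets of size $n$, and let $\Sigma_2=\sum_{j=2}^{n-1}c_{[j]}$. By (6), $\Sigma_2\le2$. Every remaining set has some size $j<n$ and satisfies $\max K\ge j+1$, so $c_K\le\xi c_{[j+1]}\le2\xi$. These sets contribute at most $2^m\xi$ in total.

To evaluate the sets of size $n$ in (7), we use the following identity for $j\ge n$:

$$\sum_{K\subseteq[j],\,|K|=n}\ \sum_{b\in K\setminus\{\min K\}}\frac1{b-1}
=\sum_{i=1}^{n-1}\frac1i\sum_{b=2}^j\binom{b-2}{i-1}\binom{j-b}{n-1-i}
=H_{n-1}\binom{j-1}{n-1}.$$

The first step counts the sets in which $b$ has $i$ predecessors, and uses $\frac1{b-1}\binom{b-1}i=\frac1i\binom{b-2}{i-1}$. The second is Vandermonde's identity.

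On sets of size $n$, $c_K$ is a nonnegative combination of the indicators of $K\subseteq[j]$. Also, $\binom{j-1}{n-1}$ counts the $n$-subsets of $[j]$ containing $1$. Hence these sets contribute exactly $H_{n-1}\Sigma_1$ to (7). It follows that $H_{n-1}\Sigma_1+\Sigma_2\le1+H_{m-1}$, and so

$$\Sigma_1+\Sigma_2\le\frac{1+H_{m-1}}{H_{n-1}}+2\Big(1-\frac1{H_{n-1}}\Big)=C-\frac1{H_{n-1}}.$$

If $v_2\le1$, then $c_{\{1,2\}}\ge\xi^{-2}/(1+\xi)>2$, contrary to (6). Thus $v_a>1$ and $\chi'(v_a)=1$. The favourite loses any subset containing it with probability at most $1/C$, so $E_Ke_a\le1/C+\delta$ for $K\ni a$. Replacing $a$ by $1$ in a set cannot lower its price. Equation (5) for $a$ now gives

$$1\le(1+\xi)\Big(\frac1C+\delta\Big)\Big(C-\frac1{H_{n-1}}+2^m\xi\Big).$$

This is false for sufficiently small $\xi$, which proves (i).

For (ii), consider the closed set of triples $(P,a,u)$ where $P$ ranks $a$ first with probability at least $1-1/C$ and $u_a\le\max_{b\ne a}u_b$. On this set, $L_P(u)-\min L_P$ is continuous and, by (i), positive. It tends to infinity with $\|u\|$, uniformly in $P$. It is therefore at least some $1/\Gamma>0$.

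Now condition on $X$, and let $\eta$ be the conditional Bayes risk. If $\eta\ge1/C$, the conditional risk of $f$ is at most $1\le C\eta$. Otherwise, either $f$ predicts the favourite and has conditional risk $\eta$, or its conditional excess loss is at least $1/\Gamma$. Finally, $\mathcal L^*=E\min L_{P_X}$, since near-minimizers can be chosen measurably from a countable dense set. Taking expectations proves (ii). □

## 3. LIMITS OF CONVEX MACHINES

The loss (4) charges the favourite once at every scale of the ranking. We now show that no admissible loss can avoid these charges.

Number the elements $0,1,\dots,m-1$ and use a single context. With unit vectors as features, the linear class of [1] contains every score vector, so there is no approximation error.

Partition $[m-1]$ into blocks $B_1,B_2,\dots$. A *block order* lists the blocks in sequence and shuffles each one uniformly. For $0<\eta\le1$ and $0\le\theta\le1$, let $P$ be the following population.

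| Probability | Ranking |
|---|---|
| $1-\eta$ | $0$, then a block order |
| $\eta(1-\theta)$ | a block order, then $0$ |
| $\eta\theta$ | a uniform order of $[m-1]$, then $0$ |

Let $Z=\{u:u_0\le\max_{s\ge1}u_s\}$. Every point of $Z$ is a limit of score vectors whose unique maximizer is not $0$. Such vectors have risk at least $1-\eta$, whereas $R^*\le\eta$. Consequently,

$$\inf_ZL_P=\inf_{\mathbb R^m}L_P\quad\Longrightarrow\quad C(\ell)\ge\frac1\eta-1.\tag{8}$$

**Lemma 1 (Reduction to smooth losses)** *Suppose that, for every smooth and strongly convex admissible loss, the minimizer of $L_P$ lies in $Z$. Then $C(m,n)\ge1/\eta-1$.*

*Proof:* Let $\ell$ be admissible. Let $\zeta\in\mathbb R^n$ have i.i.d. coordinates with mean zero and a smooth, compactly supported density. For $\kappa>0$, put

$$\ell^\kappa(w)=E\,\ell(w+\kappa\zeta)+\kappa\|w\|^2.$$

This loss is smooth and strongly convex. It is admissible because the coordinates of $\zeta$ are exchangeable. Also, $\ell^\kappa\ge\ell$ by Jensen's inequality, and $\ell^\kappa\to\ell$ pointwise as $\kappa\to0$.

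Let $u^\kappa\in Z$ minimize the corresponding objective $L_P^\kappa$. For every $u$,

$$\inf_ZL_P\le L_P(u^\kappa)\le L_P^\kappa(u^\kappa)\le L_P^\kappa(u)\longrightarrow L_P(u).$$

Now apply (8). □

For the rest of this section, let $\ell$ be smooth, strongly convex and admissible, and let $u$ be the unique minimizer of $L_P$. **Assume that $M:=u_0>u_s$ for all $s\ge1$.** For suitable blocks, $\eta$ and $\theta$, we derive a contradiction.

**Lemma 2 (The blocks are sorted)** *The scores are constant on each block and nonincreasing from one block to the next.*

*Proof:* Constancy follows from symmetry and uniqueness. Suppose that $s$ lies in an earlier block than $s'$, but $u_s<u_{s'}$. Swap these two scores. The expected loss under the third component of $P$ is unchanged. In every other ranking $s$ precedes $s'$.

Fix such a ranking. On a subset containing both elements, the loss is unchanged unless $s$ wins, in which case it does not increase by (1). Pair the subsets containing exactly one of the two as $Q\cup\{s\}$ and $Q\cup\{s'\}$. Their total loss is unchanged unless the best element $t$ of $Q$ lies between $s$ and $s'$. In that case it does not increase, by (1) with $y=u_t$.

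The swapped vector is thus a second minimizer, which is impossible. □

Call $-\partial\ell/\partial u_s$ the *push* of an observation on $s$. Put $k=n-1$, and let $T$ range over the $k$-subsets of $[m-1]$. An element with score $x$ which meets the opponents $T$ receives the push

$$W_x(T)=-\partial_x\ell(x;u_T)\ \text{ if it wins},\qquad V_x(T,t)=-\partial_x\ell(u_t;x,u_{T\setminus t})\ \text{ if }t\in T\text{ wins}.$$

Both are strictly decreasing in $x$, and (1) says that $W_x(T)\ge V_x(T,t)$. Define

$$\omega(T,t)=W_M(T)-V_M(T,t)\ge0,\qquad d_s(T)=W_{u_s}(T)-W_M(T)>0,$$

$$\gamma_s(T,t)=W_M(T)-V_{u_s}(T,t),\qquad G_s=\sum_{T\ni s}\big(\omega(T,s)+d_s(T)\big)>0.$$

Here $\omega(T,t)$ is the price the favourite pays for a defeat by $t$. The next lemma is the main step. Roughly, if $s$ pays for a defeat by a better element, then the favourite pays as much for a defeat by $s$.

**Lemma 3 (Exchanging two elements)** *Fix $s\ge1$.*

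*(a) If $s\notin T$ and $t\in T$, then $\gamma_s(T,t)\le\omega(T,t)$.*

*(b) If also $u_t\ge u_s$, then for $T'=(T\setminus\{t\})\cup\{s\}$,*

$$\gamma_s(T,t)\le\omega(T',s)+d_s(T')-d_t(T).$$

*(c) Let $T'\ni s$. On the subset $T'\cup\{0\}$, the push on $s$ is at least $W_M(T')-\omega(T',s)-d_s(T')$ when $0$ wins. It is at least $W_M(T')-\omega(T',t)$ when $t\in T'$ wins.*

*Proof:* Part (a) holds because $V_x$ decreases in $x$.

For the other parts, put $a=u_s$ and $g(x,y)=\ell(x;y,u_{T'\setminus s})$. For $a<b\le M$, let

$$\rho(b)=\frac{g(a,b)-g(b,a)}{b-a}.$$

Integrating the derivative of $x\mapsto g(a,x)-g(x,a)$ shows that $\rho(b)$ is the mean of $W_x(T')-V_x(T',s)$ over $[a,b]$. Hence

$$0\le\rho(b)\le W_a(T')-V_M(T',s)=\omega(T',s)+d_s(T').\tag{9}$$

For (b), first suppose that $b=u_t>a$. Integrating the derivative of $x\mapsto g(b,x)-g(x,b)$ shows that $\rho(b)$ is also the mean of $W_x(T)-V_x(T,t)$ over $[a,b]$. Therefore

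$$\rho(b)\ge W_b(T)-V_a(T,t)=\gamma_s(T,t)+d_t(T),$$

and (9) proves (b). If $u_t=a$, then $\omega(T,t)=\omega(T',s)$ and $d_t(T)=d_s(T')$, so (b) reduces to (a).

For (c), let $F_0$ and $F_s$ be the pushes on $0$ and $s$. By convexity, swapping their scores increases the loss by at least $(M-a)(F_0-F_s)$. The actual increase is $(M-a)\rho(M)$ if $0$ wins, its negative if $s$ wins, and zero otherwise. Thus $F_s\ge F_0-\rho(M)$ in the first case, and $F_s\ge F_0$ in the others. Substitute $F_0=W_M(T')$ or $F_0=V_M(T',t)$, respectively, and use (9). □

Let $p(t\mid S)$ be the probability under $P$ that $t$ wins $S$. Let $q(t\mid T)$ be the probability that $t$ is the best element of $T$, given that $0$ is last. Put $\bar\omega(T)=\sum_tq(t\mid T)\omega(T,t)$, and abbreviate $T\cup\{s\}$ to $Ts$.

**Lemma 4 (Balance of pushes)** *For every $s\ge1$,*

$$\sum_{T\not\ni s}\big(\eta\,\bar\omega(T)+p(s\mid Ts)\,d_s(T)\big)\le G_s+\sum_{T\not\ni s}\sum_{t\in T}p(t\mid Ts)\,\gamma_s(T,t).\tag{10}$$

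*Proof:* At the minimizer, the total expected push on each element is zero. For element $0$ this reads

$$\sum_TW_M(T)=\eta\sum_T\bar\omega(T).\tag{11}$$

For $T\not\ni s$, the expected push on $s$ from the subset $Ts$ equals

$$W_M(T)+p(s\mid Ts)d_s(T)-\sum_{t\in T}p(t\mid Ts)\gamma_s(T,t).$$

For $T\ni s$, Lemma 3(c) shows that the expected push on $s$ from $T\cup\{0\}$ is at least

$$W_M(T)-\omega(T,s)-d_s(T)-\eta\,\bar\omega(T).$$

These are all the subsets containing $s$. Add the expressions and substitute (11). □

For pairs, this inequality gives the exact leading constant.

**Theorem 2 (A lower bound for $n=2$)** *For every $m\ge2$, one has $C(m,2)\ge\ln m-4$.*

*Proof:* We may assume $\ln m>5$. Put $h=\lfloor(m-5)/3\rfloor$. Use the blocks $\{1\},\dots,\{h\}$, followed by one block $B$ of size $b=m-1-h$. Then $h+1<(b-1)/2$. Take $\theta=0$ and $\eta=1/(H_{h+1}-1)$.

Write $\omega_t=\omega(\{t\},t)$, $D_t=d_t(\{t\})$ and $\Omega=\sum_t\omega_t$, so that $G_t=\omega_t+D_t$. Lemma 3(b) becomes $\gamma_s(\{t\},t)\le G_s-D_t$ whenever $u_t\ge u_s$.

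For $s\le h$, inequality (10) gives $\eta(\Omega-\omega_s)\le sG_s$. Thus $\eta\Omega\le(s+1)G_s$. Dividing by $s+1$ and summing, we obtain

$$\Omega=\eta\,\Omega\,(H_{h+1}-1)\le\sum_{s\le h}(\omega_s+D_s).\tag{12}$$

For $s\in B$, apply Lemma 3(b) to the singleton blocks and Lemma 3(a) within $B$. All scores in $B$ coincide, so (10) gives

$$\frac{b-1}2D_s\le(h+1)G_s-\sum_{t\le h}D_t+\frac{b-1}2\omega_s.$$

Since $G_s>0$ and $h+1<(b-1)/2$, it follows that

$$\sum_{t\le h}D_t<(b-1)\omega_s\le\sum_{t\in B}\omega_t.$$

Substituting in (12) gives $\Omega<\Omega$, a contradiction. Lemma 1 now yields

$$C(m,2)\ge H_{h+1}-2\ge\ln\frac{m-1}3-2\ge\ln m-4.\qquad\square$$

For larger subsets, an exchange can make $s$ the winner over elements that normally beat it. The uniform component of $P$ ensures that the favourite also pays for such outcomes.

**Theorem 3 (A lower bound for every $n$)** *For $2\le n\le m$, one has $C(m,n)\ge\frac{\ln m}{64\ln n}-2$.*

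*Proof:* Let $N=n^2$, and let $J$ be the largest integer with $2N^J\le m$. Then $J\ge\frac{\ln m}{2\ln n}-\frac32$. It suffices to prove $C(m,n)\ge J/32-1$, so we may assume $J\ge32$.

Take $|B_j|=N^j$ for $j<J$, and let $B_J$ contain the remaining elements. Then $|B_J|\ge N^J$. Set $\theta=\frac12$ and $\eta=32/J$.

Let $q_0(t\mid\cdot)$ denote winning probabilities under a block order, and put

$$\alpha(T)=\sum_{t\in T}q_0(t\mid T)\omega(T,t),\qquad\sigma(T)=\sum_{t\in T}\omega(T,t),$$

$$A_i=\sum_T\sum_{t\in T\cap B_i}q_0(t\mid T)\omega(T,t),\qquad Y_i=\sum_{s\in B_i}G_s>0.$$

By the definition of $P$, for $t\in Ts$,

$$\bar\omega(T)=\frac{\alpha(T)}2+\frac{\sigma(T)}{2k},\qquad p(t\mid Ts)=\Big(1-\frac\eta2\Big)q_0(t\mid Ts)+\frac\eta{2n}.$$

*Step 1: one inequality per block.* Fix $s\in B_j$ and an integer $1\le w\le j$. Consider the double sum in (10). By Lemma 3(a), its uniform part is at most $\frac\eta{2n}\sum_{T\not\ni s}\sigma(T)$. In its block order part, distinguish three cases for the winner $t\in B_i$.

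- If $i>j$, then $q_0(t\mid Ts)=0$.
- If $j-w<i\le j$, use Lemma 3(a) and $q_0(t\mid Ts)\le q_0(t\mid T)$. The whole block contributes at most $A_i$.
- If $i\le j-w$, use Lemma 3(b). For fixed $t$ the map $T\mapsto T'$ is injective, so $t$ contributes at most $G_s$. There are at most $2N^{j-w}-1$ such elements.

As $\frac1k-\frac1n=\frac1{nk}$, inequality (10) implies

$$\frac\eta2\sum_{T\not\ni s}\Big(\alpha(T)+\frac{\sigma(T)+k\,d_s(T)}{nk}\Big)\le\sum_{j-w<i\le j}A_i+2N^{j-w}G_s.\tag{13}$$

By Lemma 2, $d_t(T)\le d_s(T)$ for all $t\in B_1\cup\dots\cup B_j$. Hence

$$\sigma(T)+k\,d_s(T)\ge\sum_{t\in T\cap(B_1\cup\dots\cup B_j)}\big(\omega(T,t)+d_t(T)\big).$$

Insert this in (13) and average over $s\in B_j$. Each $T$ misses at least half of $B_j$, and $nk\le N$. We get

$$\frac8J\Big(\sum_{i=1}^JA_i+\frac1N\sum_{i\le j}Y_i\Big)\le\sum_{j-w<i\le j}A_i+2N^{-w}Y_j.\tag{14}$$

*Step 2: adding the inequalities.* For each $j$, put $\lambda=J+1-j$ and $w=\lfloor J/\lambda\rfloor$. Since $\lambda j\ge J$, we have $1\le w\le j$. Multiply (14) by $\lambda$, sum over $j$, and compare coefficients.

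The coefficient of $A_i$ on the left is $4(J+1)$. With $\mu=J+1-i$, its coefficient on the right is the sum of the elements of

$$\Lambda=\{\lambda\in[\mu]:\lambda(\mu+1-\lambda)\le J\}.$$

This set is invariant under $\lambda\mapsto\mu+1-\lambda$, so the sum is $|\Lambda|(\mu+1)/2$. For $\lambda\in\Lambda$, the smaller of $\lambda$ and $\mu+1-\lambda$ is at most $2J/(\mu+1)$. Thus $|\Lambda|\le4J/(\mu+1)$, and the coefficient is at most $2J$.

The coefficient of $Y_j$ on the left is $4\lambda(\lambda+1)/(JN)$. On the right it is $2\lambda N^{-w}$. This is less than $4\lambda^2/(JN)$, because

$$N^{w-1}\ge4^{w-1}\ge\frac{w+1}2>\frac J{2\lambda}.$$

Every coefficient is thus strictly larger on the left. Since $A_i\ge0$ and $Y_j>0$, this is a contradiction. Lemma 1 gives $C(m,n)\ge J/32-1$. □

Theorems 1–3 together prove (2). The populations used in the lower bounds depend on $m$ and $n$, but not on the loss.

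## 4. ILLUSTRATION

Consider a shop with $m$ products and two kinds of customers. A fraction $1-\eta$ ranks the products as $0,1,\dots,m-1$. The others agree, except that they put product $0$ last.

The soft margin program (6) of [1] uses the loss $\varphi(\max_iy_i-x)$ with $\varphi(t)=\max(0,1+t)$. For $n=2$, other choices of $\varphi$ give the logistic and exponential losses. All of them can be misled by a very small minority.

**Proposition 1 (Margin losses)** *Let $n<m$ and $\ell(x;y)=\varphi(\max_iy_i-x)$, where $\varphi$ is convex, nondecreasing and bounded below. Then*

$$C(\ell)\ge\frac{m-n}{2(n-1)}-1.$$

*Proof:* Use the population above with $\eta=2(n-1)/(m-n)$; the claim is trivial if $\eta>1$. Let $\kappa\ge0$ be a subgradient of $\varphi$ at $0$. Given $u\notin Z$, lower $u_0$ and raise $u_1$ by the same amount $\tau$, stopping when the vector first reaches $Z$.

Let $T$ avoid $0$ and $1$. By convexity, the increase of the loss on $T\cup\{0\}$ when $0$ wins is at most the decrease on $T\cup\{1\}$, where $1$ always wins. When $0$ loses, the loss on $T\cup\{0\}$ decreases by at least $\kappa\tau$. On a subset containing both $0$ and $1$, the loss increases by at most $2\kappa\tau$. The total change is therefore at most

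$$\kappa\tau\left(2\binom{m-2}{n-2}-\eta\binom{m-2}{n-1}\right)=0.$$

The claim follows from (8). □

The table evaluates the two bounds. The last column holds for every population with the given favourite.

| $m$ | $n$ | Minority that defeats the loss of [1] | Minority tolerated by (4) |
|---|---|---|---|
| $100$ | $2$ | $2.1\%$ | $13.9\%$ |
| $100$ | $10$ | $20\%$ | $26.1\%$ |
| $10^6$ | $2$ | $0.00021\%$ | $6.1\%$ |
| $10^6$ | $10$ | $0.0019\%$ | $14.1\%$ |

For $m=10^6$ and $n=2$, the population of Theorem 2 defeats every admissible loss with a minority below $8.2\%$.

## 5. DISCUSSION

Changing the loss improves the factor of the topranking machine from $\Omega(m/n)$ to $O(\log m/\log n)$, and no admissible loss improves this order further. The optimum has the order of the number of rounds in a knockout tournament with $n$ players per match. The proofs suggest why: a convex machine can narrow the field in stages, but the favourite keeps paying for its defeats at every stage.

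The results concern the population limit with unrestricted score functions. We have not estimated $\Gamma$, and (4) is an existence construction with extreme parameters, so no claim is made about sample size or running time. The lower bounds use condition (1) and the fact that the loss sees only the displayed scores. Whether these assumptions can be removed is left open, as is the leading constant for fixed $n\ge3$.
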